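\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MM}{\mathrm{MMSE}^{\mathrm{loc}}_{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\title{Beyond polynomials: the exact barrier for local estimators\\ in high-dimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even, Giraud and Verzelen proved that polynomials of degree $D$ cannot cluster $n$ points from a mixture of $K$ isotropic Gaussians in dimension $p\geq n$ when the separation satisfies $\Delta^2\ll D^{-6}(\sqrt{pK^2/n}\wedge\sqrt p)$. We extend this barrier to all sums of \emph{arbitrary functions of $D$ data points}, with no bound on the degree, and we locate it exactly when the clusters are many. For $K=n^{\kappa}$ with $1/2<\kappa<1$ and $1\ll D\leq n^{o(1)}$, the best risk in this class drops from trivial to negligible at
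\[\Delta^4=4\rho(\kappa)\,\frac{p\log n}{D},\]
where $\rho$ is the Ingster--Donoho--Jin detection boundary. This leaves no polylogarithmic gap, and it reveals a change of regime at $K=n^{3/4}$. The lower bound extends to polynomially large $D$, and it improves on the published bounds even for polynomials. For $K\ll\sqrt n$, we show under mild conditions that the same estimators fail up to the BBP threshold, with its exact constant.
\end{abstract}

\section{Introduction}
We study how far apart the components of a high-dimensional Gaussian mixture must be for a computationally limited estimator to recover the clusters.

\paragraph{Set-up.}
The data are $Y_i=\mu_{k_i}+E_i\in\R^p$ for $i\in[n]$. The centers $\mu_1,\dots,\mu_K$ and the labels $k_i\in[K]$ are hidden, the groups have comparable sizes, and the $E_i$ are independent $\mathcal N(0,I_p)$ vectors. The difficulty is measured by $\Delta^2=\min_{k\neq l}\|\mu_k-\mu_l\|^2/2$.

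\paragraph{The computation-information gap.}
Suppose that $p\geq n$. Even, Giraud and Verzelen \cite{EGV24} showed that the information barrier lies at $\Delta^2\asymp\sqrt{pK\log(K)/n}$, whereas semidefinite programming and single linkage together succeed from $\Delta^2\asymp\sqrt{pK^2/n}\wedge\sqrt{p\log n}$. Their main theorem states that, for random labels and centers, no polynomial of degree $D$ estimates $\1_{k_1=k_2}$ appreciably better than a constant when
\begin{equation}\label{eq:egv}
\Delta^2\ll D^{-6}\Big(\sqrt{pK^2/n}\wedge\sqrt p\Big).
\end{equation}
Later work on Gaussian centers removed the factor $D^{-6}$ from the first term \cite{EGV25} and improved the second term to $D^{-9/2}\sqrt p$ \cite[Theorem 2]{Even26}. All these bounds rest on the algebraic form of the estimator. They say nothing about a thresholded distance, a general kernel, or a count of tight groups of points. Two questions arise.
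\begin{enumerate}
\item Does the barrier persist if the estimator may apply any function to a few points at a time?
\item Where exactly is it? The authors of \cite[Section 4.4]{EGV24} single out the polylogarithmic loss in \eqref{eq:egv} as a limitation of their method.
\end{enumerate}

\paragraph{Our contribution.}
Call an estimator of $\1_{k_1=k_2}$ \emph{$D$-local} if it is a sum of functions, each of which depends on $Y_1$, $Y_2$ and at most $D$ other points. Polynomials of degree $D$ are $D$-local. Set
\begin{equation}\label{eq:rho}
\rho(\kappa)=\begin{cases}\kappa-1/2&\text{if }1/2\leq\kappa\leq3/4,\\ (1-\sqrt{1-\kappa})^2&\text{if }3/4\leq\kappa\leq1.\end{cases}
\end{equation}
\begin{enumerate}
\item For $K=n^\kappa$ with $1/2<\kappa<1$, and $1\ll D\leq n^{o(1)}$, we prove that $D$-local estimators fail below $\Delta^4=4\rho(\kappa)p\log(n)/D$ (Theorem~\ref{thm:many}), and we construct one that succeeds above this value (Theorem~\ref{thm:upper}). Both results only need $p\geq n^{\Omega(1)}$. The lower bound extends to polynomially large $D$.
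\item For every $K$, we extend the main theorem of \cite{EGV24} to $D$-local estimators. When $D^{36}\ll n/K^2\ll p/D^{24}$, the barrier reaches the BBP threshold $\sqrt{pK^2/n}$ with constant one (Theorem~\ref{thm:any}).
\end{enumerate}

\begin{center}
\begin{tabular}{c|c|c|c}
 &Estimators&Barrier on $\Delta^2$&Matching estimator\\\hline
\vphantom{\Big|}\cite{EGV24}&degree $D$&$D^{-6}\sqrt p$&up to poly$(D,\log n)$\\
\vphantom{\Big|}\cite{Even26}&degree $D$&$D^{-9/2}\sqrt p$&up to poly$(D,\log n)$\\
\vphantom{\Big|}This paper&$D$-local&$2\sqrt{\rho(\kappa)\,p\log(n)/D}$&up to $1+o(1)$
\end{tabular}\\ \medskip
\textit{Barriers for $K=n^\kappa$ clusters, with $1/2<\kappa<1$ and $1\ll D\leq n^{o(1)}$.}
\end{center}

\paragraph{Literature review.}
Hardness of clustering below the BBP threshold \cite{BBP} was conjectured in \cite{Lesieur}. The bounds of \cite{EGV24,EGV25,Even26} follow the low-degree framework for estimation of Schramm and Wein \cite{SW22}, which Sohn and Wein \cite{SW25} refined to capture sharp thresholds. Lower dimensions are treated, again for polynomials, in \cite{CV26a,CV26b}. Our proof of Theorem~\ref{thm:any} borrows the cumulant identity of \cite{SW22} and the special handling of vertices of degree two from \cite{SW25,EGV25}.

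Measuring complexity by the number of observations that interact is an established idea in testing, under the names of coordinate degree \cite{Hopkins,Kunisky} and samplewise degree \cite{BBHLS}. In statistical terms, local estimators are U-statistics \cite{Hoeffding}. We know of no published lower bound for them in the present problem.

The function $\rho$ is the detection boundary for sparse normal mixtures \cite{Ingster,DJ}, and truncating a likelihood ratio is the classical way to reach such boundaries \cite{Ingster,BI}. The new difficulty is that every point belongs to a cluster, so there is no pure noise in which a cluster could hide. The same obstacle is discussed for planted colorings in \cite{KVWX}. On the algorithmic side, trading signal strength for an enumeration of small subsets goes back at least to \cite{AKS}; see also \cite{DKWB}. Clique counts are used for block models with many communities in \cite{CGV25}.

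\paragraph{Outline and notation.}
Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:upper} the matching estimator, and Section~\ref{sec:disc} a discussion. The proofs are in the appendices. We write $M_{ab}=\1_{k_a=k_b}$, $x=M_{12}$, $\mathbf k=(k_1,\dots,k_n)$, $Y_T=(Y_i)_{i\in T}$ and $\|f\|^2=\E[f(Y)^2]$.

\section{Lower bounds for local estimators}\label{sec:lower}

We use the prior of \cite[Definition 1]{EGV24} and its Gaussian variant from \cite{EGV25,Even26}.

\begin{definition}\label{def:prior}
Let $\bar\Delta>0$ and $\tau=\bar\Delta^2/p$. The labels are i.i.d.\ uniform on $[K]$. Independently, the coordinates of the centers are i.i.d., either uniform on $\{\pm\sqrt\tau\}$ (Rademacher prior) or $\mathcal N(0,\tau)$ (Gaussian prior).
\end{definition}

In both cases $\Delta^2=(1+o_\P(1))\bar\Delta^2$ when $p\gg\log K$. We set $\lambda^2=\bar\Delta^4/p=p\tau^2$.

\begin{definition}
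The space $\mathcal U_D$ of $D$-local estimators consists of the functions
\[f(Y)=\sum_{T\subset\{3,\dots,n\},\ |T|\leq D}f_T(Y_1,Y_2,Y_T),\]
where the $f_T$ are measurable and square integrable. We set $\MM=\inf_{f\in\mathcal U_D}\E[(f(Y)-x)^2]$.
\end{definition}

A monomial of degree $D$ involves at most $D$ points. Hence every lower bound on $\MM$ also holds for the low-degree risk $MMSE_{\leq D}$ of \cite{EGV24}. The best constant estimator has risk $1/K-1/K^2$. Our main result is the following.

\begin{thm}\label{thm:many}
For every $\eta\in(0,1)$ there exist $D_0$ and $n_0$ such that the following holds for $n\geq n_0$, under either prior. If
\begin{equation}\label{eq:range}
D_0\leq D\leq n^{-\eta}\min\Big\{\big(K^2/n\big)^{1/3},\ n/K,\ p\Big\}
\end{equation}
and
\begin{equation}\label{eq:below}
\bar\Delta^4\leq(1-\eta)\,4\rho\Big(\frac{\log K}{\log(n/D)}\Big)\,\frac{p\log(n/D)}{D},
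\end{equation}
then
\[\MM\geq\frac1K-\frac{n^\eta}{K^2}=\frac{1-o(1)}K .\]
\end{thm}

For the usual choice $D=(\log n)^{1+a}$ with $a>0$, the barrier on $\bar\Delta^2$ is of order $\sqrt p\,(\log n)^{-a/2}$, against $\sqrt p\,(\log n)^{-6(1+a)}$ in \cite{EGV24}. When $K\geq n^{4/5}$ and $p\geq n$, Condition~\eqref{eq:range} allows all $D$ up to $n^{1-\eta}/K$. The theorem then covers the hard phase down to an arbitrarily small power of $n$ above the information barrier.

The second result holds for any number of clusters.

\begin{thm}\label{thm:any}
There is a numerical constant $c_0$ such that the following holds under the Rademacher prior. Let $p\geq n\geq8$, $V=D+2$, $N=\max(1,n/K^2)$ and $s=\bar\Delta^4N/p$. If
\[\zeta:=s\Big(1+\frac{V^6}p\Big)<1\qquad\text{and}\qquad\xi:=\frac{c_0V^{12}s}{1-\zeta}\Big(N^{-1/3}+\sqrt{N/p}\Big)\leq1,\]
then $\displaystyle\MM\geq\frac1K-\frac{1+\xi}{K^2}$.
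\end{thm}

\noindent{\bf Remark:} Theorem 1 of \cite{EGV24} is stated in terms of $\zeta_n=sD^8(1+D)^4$. For $D\geq1$ and small $\zeta_n$ we have $\xi=O(\zeta_n)$. Up to a numerical constant, Theorem~\ref{thm:any} thus extends that result to $\mathcal U_D$. Moreover, if $D^{36}\ll n/K^2\ll p/D^{24}$, then $\xi\to0$ as soon as $\bar\Delta^2\leq(1-\eta)\sqrt{pK^2/n}$ for some fixed $\eta>0$.

\paragraph{Sketch of the proof.}
Since $\E[(f-x)^2]\geq1/K-\E[xf]^2/\|f\|^2$, both theorems amount to bounding $\E[xf]$ by a multiple of $\|f\|$.

For Theorem~\ref{thm:many}, we expand $f$ in discrete derivatives with respect to the points of a few clusters. After a truncated change of measure, $\E[xf]$ is controlled by the mean derivatives of $f$ at \emph{isolated} points, meaning points that share their center with no other observation. The sample contains no such point, so $\|f\|$ only controls derivatives at points that come with a whole cluster. We therefore apply the same expansion to these accompanying clusters. It shows that the two kinds of derivatives differ by a small multiple of higher derivatives at isolated points. The resulting inequality closes on itself.

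For Theorem~\ref{thm:any}, cumulants of the entries of the signal grow factorially with the degree, which is now unbounded. We use instead the cumulants of the indicators that a set of points lies in one cluster. These variables are binary, so each is needed at most once.

\section{A matching local estimator}\label{sec:upper}

The constant in \eqref{eq:below} cannot be improved.

\begin{thm}\label{thm:upper}
For every $\kappa\in(1/2,1)$ and $\eta\in(0,1)$ there is $\delta>0$ such that the following holds under the Rademacher prior. If $K=n^{\kappa+o(1)}$, $p\geq n^\eta$, $1/\delta\leq D\leq n^\delta$ and
\begin{equation}\label{eq:above}
\bar\Delta^4\geq(1+\eta)\,4\rho(\kappa)\,\frac{p\log n}D,
\end{equation}
then for large $n$ some $f\in\mathcal U_D$ satisfies $\E[(f-1)^2\mid x=1]\leq n^{-\delta}$ and $\E[f^2\mid x=0]\leq n^{-3}$.
\end{thm}

The estimator is a weighted count of $D$-tuples whose inner products are evenly large. The weights tie each point of the tuple to both $Y_1$ and $Y_2$. Theorems~\ref{thm:many} and~\ref{thm:upper} together give an all-or-nothing transition.

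\begin{cor}
Consider the Rademacher prior with $K=n^{\kappa+o(1)}$, $\kappa\in(1/2,1)$ and $p\geq n^{\Omega(1)}$. Let $D\to\infty$ with $D=n^{o(1)}$, and let $\bar\Delta^4=4rp\log(n)/D$ for a fixed $r>0$. Then
\[K\cdot\MM\longrightarrow\begin{cases}1&\text{if }r<\rho(\kappa),\\0&\text{if }r>\rho(\kappa).\end{cases}\]
\end{cor}

Theorem~\ref{thm:upper} also yields a partition. Apply the estimator to every pair of points, and link the pair if the value exceeds $1/2$. By Markov's inequality, with probability $1-o(1)$ no link joins two groups, and only a fraction $o(1)$ of the links inside the groups is missing. All groups have size $(1+o(1))n/K$ with high probability, so the $K$ largest connected components classify all but $o(n)$ points correctly.

\section{Discussion}\label{sec:disc}

\subsection{Why the sparse detection boundary appears}
The following picture is heuristic and is not used in the proofs. Attach to each of the roughly $n^D$ tuples of $D$ points the standardized sum of its pairwise inner products. A fraction of about $(n^D)^{-\kappa}$ of the tuples lie inside a cluster. When $\bar\Delta^4=4rp\log(n)/D$, their statistics are shifted by about $\sqrt{2r\log(n^D)}$. This is the calibration of \cite{Ingster,DJ}, except that the statistics are strongly dependent. For $K<n^{3/4}$, the signal is a small excess in the number of tight tuples. For $K>n^{3/4}$, it is carried by the tightest tuples alone. In that range an untruncated second moment would only give $\kappa-1/2$, which is smaller than $\rho(\kappa)$.

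\subsection{Limitations}
Like low-degree bounds, our results concern a class of estimators and not all algorithms with a given running time. The threshold is exact for $\mathcal U_D$; polynomials of degree $D$ may need a larger separation. We prove that \eqref{eq:below} is sharp only for subpolynomial $D$ and for the Rademacher prior. Theorem~\ref{thm:any} still loses a power of $D$ when $K$ is within a power of $D$ of $\sqrt n$, or when $K$ and $p/n$ are both at most a power of $D$. Finally, we do not construct a local estimator matching Theorem~\ref{thm:any} at the BBP threshold.

\appendix

\section{Proof of Theorem \ref{thm:many}}

In this appendix, constants $C$ and terms $o(1)$ are uniform for fixed $\eta$, and $D_0$ is large in terms of $\eta$. Put
\[V=D+2,\quad m=\frac nK,\quad\nu=\frac nD,\quad\kappa=\frac{\log K}{\log\nu},\quad\omega=\sqrt{\frac{2D}{n-2}},\quad\epsilon=\frac\eta{20},\quad\gamma=\frac{\eta^{5/2}}2 .\]
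Conditions \eqref{eq:range} and \eqref{eq:below} imply $\nu\geq\sqrt n$, $\kappa\in[1/2+\eta,1-\eta]$, $V\leq m$, $V^2/K=o(1)$ and $\tau D=o(1)$. Let $z=1$ if $\kappa\leq3/4$, and $z=\sqrt{1-\kappa}/(1-\sqrt{1-\kappa})$ otherwise. Then $z\in[\sqrt\eta,1]$ and $\rho(\kappa)\geq\kappa-1/2\geq\eta$, and substituting in \eqref{eq:rho} gives
\begin{equation}\label{eq:z}
z(1+z)\rho(\kappa)=(1+z)\kappa-1\geq\eta^{3/2}.
\end{equation}

\paragraph{The likelihood of a cluster.}
Let $Q$ be the law of a single point. Let $L_b^\emptyset$ be the density, with respect to $Q^{\otimes b}$, of $b$ points that share one random center. Let $L_b^y$ be their conditional density given that a further point with this center equals $y$. Set $\cT=\{y\in\R^p:\sum_jy_j^4\leq4p\}$. The next lemma, proved in Section~\ref{prf:moment}, is the only place where the form of the prior matters.

\begin{lem}\label{lem:moment}
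Let $y\in\cT\cup\{\emptyset\}$. For $1\leq b\leq V$ and $q\in\{1+z,2\}$,
\[\log\int(L_b^y)^q\,dQ^{\otimes b}\leq(1+o(1))\,q(q-1)\,\lambda^2\,\frac{b(b+3)}4 .\]
Moreover, a point with density $L_1^y$ lies outside $\cT$ with probability at most $n^{-3}$.
\end{lem}

Combining this with \eqref{eq:below} and \eqref{eq:z}, we get
\begin{equation}\label{eq:renyi}
\int(L_b^y)^{1+z}\leq\big(K^{1+z}\nu^{-1-\gamma}\big)^b\quad(b\leq V),\qquad\int(L_b^y)^2\leq n^{\eta b/5}\quad(b\leq\epsilon D).
\end{equation}
Define $\bar L_b^y=L_b^y$ for $b\leq\epsilon D$, and $\bar L_b^y=L_b^y\,\1\{L_b^y\leq K^b\}$ for $b>\epsilon D$. By \eqref{eq:renyi},
\begin{equation}\label{eq:sb}
\|\bar L_b^y\|_{L^2(Q^{\otimes b})}\leq s_b:=\begin{cases}n^{\eta b/10}&\text{if }0\leq b\leq\epsilon D,\\ \big(K\nu^{-(1+\gamma)/2}\big)^b&\text{if }\epsilon D<b\leq V.\end{cases}
\end{equation}
We claim that
\begin{equation}\label{eq:sums}
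\Sigma:=\sum_{b=1}^D\frac{(m\omega)^b}{b!}s_b=o(1/V),\qquad\Sigma':=\sum_{b=0}^D\frac{(m\omega)^b}{b!}s_{b+2}\leq2n^{\eta/5}.
\end{equation}
Indeed, \eqref{eq:range} gives $m\omega\leq2\sqrt{nD}/K\leq2n^{-\eta}/D$, which handles the terms covered by the first case of \eqref{eq:sb}. In the other terms $b>\epsilon D-2$, so $(m\omega)^b/b!\leq(C\sqrt\nu/K)^b$. Each of them is at most $K^2(C\nu^{-\gamma/2})^b$, and their total is at most $n^{-2}$ for large $D_0$.

\paragraph{Derivatives at isolated points.}
Fix $f\in\mathcal U_D$. By density we may assume that the $f_T$ are bounded. Averaging over permutations of the points $3,\dots,n$ does not increase the risk, so we may also assume that $f$ is symmetric in these points.

Call the labels $1,\dots,V$ \emph{special}. Let $Y'_3,\dots,Y'_n$ be an auxiliary sample whose labels are i.i.d.\ uniform on the $K-V$ other labels. For $A\subset\{3,\dots,n\}$, define
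\[\nabla_A(y)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}f\big(y_1,y_2,y_{A'},Y'_{\{3,\dots,n\}\setminus A'}\big),\qquad g_{|A|}(y_1,y_2,y_A)=\E[\nabla_A(y)].\]
The expectation is over $Y'$ and its centers. By symmetry the function $g_{|A|}$ depends on $A$ only through $|A|$, and by locality it vanishes when $|A|>D$. Set
\[a=\max_{0\leq j\leq D}\ \omega^{-j}\,\big\|g_j\1_{\cT^{j+2}}\big\|_{L^2(Q^{\otimes(j+2)})}<\infty .\]
The heart of the proof is the bound $a\leq3\|f\|$.

For $0\leq j\leq D$, define an experiment $\P_j$ as follows. The points $1,\dots,j+2$ receive the labels $1,\dots,j+2$ and are called the \emph{anchors} of these labels. The remaining labels $k_i$ are i.i.d.\ uniform on $[K]$, and $\mathcal C$ is the set of $i>j+2$ with a special label. We set $Y_i=\mu_{k_i}+E_i$ if $k_i$ is special, and $Y_i=Y_i'$ otherwise. The experiment $\P_*$ is the same as $\P_0$, except that $k_1=k_2=1$ and no point is an anchor. Under $\P_*$, the sample $Y$ has its conditional law given $x=1$. In every experiment, $\mathcal C$ and the points with special labels, together with these labels, are independent of $Y'$.

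Let $y^k$ denote the anchor of the special label $k$, with $y^k=\emptyset$ if there is none. Let $\Omega$ be the event that, for each special label $k$,
\begin{itemize}
\item all non-anchor points with label $k$ lie in $\cT$, and
\item $L^{y^k}_{|B|}(Y_B)\leq K^{|B|}$ for every set $B$ of such points with $\epsilon D<|B|\leq V$.
\end{itemize}
For each $k$, the expected number of such sets $B$ of size $b$ is at most $4m^b/b!$. The factor $4$ accounts for the points $1$ and $2$ under $\P_*$. If the anchors lie in $\cT$, then Markov's inequality and \eqref{eq:renyi} give, in every experiment,
\begin{equation}\label{eq:good}
\P(\Omega^c\mid\text{anchors})\leq n^{-2}+4V\sum_{b>\epsilon D}\frac{m^b}{b!}\big(K\nu^{-1-\gamma}\big)^b\leq n^{-2}+4V\sum_{b>\epsilon D}\big(e\nu^{-\gamma}/\epsilon\big)^b\leq\frac1n .
\end{equation}

Under $\P_j$, let $S=\{3,\dots,j+2\}$ and
\begin{equation}\label{eq:H}
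H_j=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f\big(Y_1,Y_2,Y_{S'},Y'_{S\setminus S'},Y_{j+3},\dots,Y_n\big)=\sum_{U\subset\mathcal C}\nabla_{S\cup U}(Y).
\end{equation}
The second equality is M\"obius inversion over the subsets of $\mathcal C$. The following lemma is proved in Section~\ref{prf:deriv}.

\begin{lem}\label{lem:deriv}
For $0\leq j\leq D$, we have $\E_j[H_j^2]\leq2\omega^{2j}\|f\|^2$.
\end{lem}

Multiply \eqref{eq:H} by $\1_\Omega$, condition on the anchors being $y\in\cT^{j+2}$, and integrate out $Y'$. This gives
\[\E_j[H_j\1_\Omega\mid y]=\P_j(\Omega\mid y)\,g_j(y)+\sum_{U\neq\emptyset}\E_j\big[\1_{U\subset\mathcal C}\,\1_\Omega\,g_{j+|U|}(y,Y_U)\mid y\big].\]
Split each $U$, of size $l$, into the sets $B_1,\dots,B_V$ of points carrying each special label. There are at most $n^l/\prod_kb_k!$ such families with sizes $b_1,\dots,b_V$, and each has probability $K^{-l}$. Given these labels and $y$, the density of $Y_U$ is $\prod_kL_{b_k}^{y^k}(Y_{B_k})$. On $\Omega$ we have $Y_U\in\cT^l$, and each $L$ equals $\bar L$. By the Cauchy--Schwarz inequality and \eqref{eq:sb}, the sum over $U$ is at most, in absolute value,
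\[\sum_{l=b_1+\dots+b_V\geq1}\ \prod_{k=1}^V\frac{m^{b_k}s_{b_k}}{b_k!}\ \big\|g_{j+l}(y,\cdot)\1_{\cT^l}\big\|_{L^2(Q^{\otimes l})} .\]
The anchors have law $Q^{\otimes(j+2)}$. Taking $L^2$ norms over $y\in\cT^{j+2}$, and using \eqref{eq:good} and Lemma~\ref{lem:deriv}, we obtain
\[(1-1/n)\,\big\|g_j\1_{\cT^{j+2}}\big\|_{L^2}\leq\sqrt2\,\omega^j\|f\|+a\,\omega^j\big((1+\Sigma)^V-1\big).\]
Divide by $\omega^j$ and maximize over $j$. Since $(1+\Sigma)^V-1=o(1)$ by \eqref{eq:sums}, this gives $a\leq3\|f\|$.

\paragraph{Conclusion.}
Under $\P_*$ we have $f(Y)=\sum_{U\subset\mathcal C}\nabla_U(Y)$. We repeat the last computation without conditioning. The only change is that the cluster with label $1$ now contributes the density $L^\emptyset_{b_1+2}(Y_1,Y_2,Y_{B_1})$. Hence
\[|\E_*[f\1_\Omega]|\leq a\,\Sigma'(1+\Sigma)^{V-1}\leq7n^{\eta/5}\|f\|.\]
Also, $\E_*[f^2]\leq K\|f\|^2$, so \eqref{eq:good} gives $|\E_*[f\1_{\Omega^c}]|\leq\sqrt{K/n}\,\|f\|\leq\|f\|$. Therefore $|\E[xf]|=|\E_*f|/K\leq8n^{\eta/5}\|f\|/K$, and $\E[(f-x)^2]\geq1/K-n^\eta/K^2$ for large $n$. \qed

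\subsection{Proof of Lemma \ref{lem:moment}}\label{prf:moment}
The density $L_b^y$ is a product over the columns $j\in[p]$. Put $v_j=\tau^2\big(\binom b2+by_j^2\big)$, with $y_j=0$ if $y=\emptyset$. Since $y\in\cT$, we have
\[\sum_jv_j\leq\lambda^2\,\frac{b(b+3)}2,\qquad\max_jv_j\leq\tau^2V^2+2\tau^2V\sqrt p=o(1).\]

\emph{Rademacher prior.} The density of $\mathcal N(\pm\sqrt\tau,1)$ with respect to the one-dimensional marginal of $Q$ is $1\pm\tanh(\sqrt\tau\,\cdot)$. Let $t_0=\tanh(\sqrt\tau y_j)$ and $t_i=\tanh(\sqrt\tau Y_{ij})$. The factor of column $j$ is
\[1+Z_j=\frac12\prod_{i=0}^b(1+t_i)+\frac12\prod_{i=0}^b(1-t_i)=\sum_{A\subset\{0,\dots,b\},\ |A|\text{ even}}\ \prod_{i\in A}t_i .\]
Under $Q^{\otimes b}$, the variables $t_1,\dots,t_b$ are independent and symmetric, with $\E t_i^2\leq\tau(1+\tau)$ and $\E t_i^4\leq4\tau^2$. As $t_0^2\leq\tau y_j^2$ and $\tau b=o(1)$, orthogonality gives $\E Z_j=0$ and $\E Z_j^2\leq(1+o(1))v_j$.

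We also have $\E(\alpha+\beta t_i)^4\leq(\alpha^2+4\tau\beta^2)^2$ for all reals $\alpha,\beta$. Tensorizing this inequality \cite[Chapter 10]{OD} gives $\|\sum_Ac_A\prod_{i\in A}t_i\|_4^2\leq\sum_Ac_A^2(4\tau)^{|A|}$, where $A$ ranges over subsets of $[b]$. So $\|Z_j\|_4^2\leq Cv_j$ and $\E|Z_j|^3=o(v_j)$.

For $Z\geq-1$ and $q\in[1,2]$, we have $(1+Z)^q\leq1+qZ+q(q-1)Z^2/2+C|Z|^3$. Hence $\log\E(1+Z_j)^q\leq(1+o(1))q(q-1)v_j/2$, and we sum over $j$.

\emph{Gaussian prior.} After division by $\sqrt{1+\tau}$, the factor of column $j$ is the density of $\mathcal N(h,I+G)$ with respect to $\mathcal N(0,I_b)$. Here $\|h\|^2\leq b\tau^2y_j^2$, and the entries of $G$ are bounded in absolute value by $\tau$ off the diagonal and by $\tau^2$ on it. Since $\|G\|_{op}=o(1)$, Gaussian integration shows that the logarithm of its $q$-th moment is
\[(1+o(1))\frac{q(q-1)}2\Big(\|h\|^2+\frac{\|G\|_F^2}2\Big)\leq(1+o(1))\frac{q(q-1)}2\,(v_j+b\tau^4).\]
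We again sum over $j$.

Finally, under either prior, a point with density $L_1^y$ has independent coordinates with uniformly bounded moments of each order, and with fourth moments $3+o(1)$. By Rosenthal's inequality it leaves $\cT$ with probability at most $C_rp^{-r}$ for every $r$. We conclude because $p\geq n^\eta$. \qed

\subsection{Proof of Lemma \ref{lem:deriv}}\label{prf:deriv}
Work first in the original model. Given $(\mu,Y_1,Y_2)$, the points $Y_3,\dots,Y_n$ are i.i.d. Let $f=\sum_{|A|\leq D}f^{(A)}$ be the corresponding Hoeffding decomposition. Let $\tilde H$ be the first sum in \eqref{eq:H}, with $Y_S'$ replaced by a conditionally independent copy of $Y_S$. Then $\E\tilde H^2=2^j\sum_{A\supset S}\E[(f^{(A)})^2]$. Each term depends only on $|A|$. Among the sets of any given size at most $D$, the proportion containing $S$ is at most $(D/(n-2))^j$. Thus $\E\tilde H^2\leq\omega^{2j}\|f\|^2$.

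Complete $k_1,\dots,k_{j+2}$ to a list of $V$ labels by independent uniform draws. With probability at least $1-2V^2/K\geq1/2$, the labels in this list are distinct and none of them is carried by one of the $j$ copies. Conditionally on this event, after renaming the labels, $\tilde H$ has the law of $H_j$ under $\P_j$. \qed

\section{Proof of Theorem \ref{thm:any}}

Here $C$ denotes numerical constants, and $c_0$ is large compared with them. Let $\tilde\tau=(e^{4\tau}-1)/4$. Since $1\leq N\leq p$, the assumption $\xi\leq1$ gives
\begin{equation}\label{eq:small}
V^{12}\lambda^2\leq\frac{1-\zeta}{c_0},\qquad V^{12}(\tau N)^2=\frac{V^{12}sN}p\leq\frac1{c_0},\qquad\tilde\tau\leq2\tau .
\end{equation}
A \emph{hyperedge} is a nonempty set $A\subset[n]$ of even size. It is an \emph{edge} if $|A|=2$, and it is \emph{large} otherwise. Let $M_A$ be the indicator that all the points of $A$ have the same label. The vertices $1$ and $2$ are the \emph{roots}. A set $\alpha$ of hyperedges is \emph{admissible} if it covers at most $D$ other vertices. Let $\mathcal K_\alpha$ be the joint cumulant of $x$ and $(M_A)_{A\in\alpha}$. The next two lemmas are proved in Sections~\ref{prf:corr} and~\ref{prf:cum}.

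\begin{lem}\label{lem:corr}
For $f\in\mathcal U_D$, we have $\E[xf]^2\leq\|f\|^2\sum_{\alpha\text{ admissible}}\mathcal K_\alpha^2\prod_{A\in\alpha}w_{|A|}$, where
\[w_2=\tilde\tau^2\big(p+V^6/2\big)e^{\tilde\tau^2pV^4},\qquad w_r=2p\,r!\,(V\tilde\tau)^r\quad(r\geq4).\]
\end{lem}

\begin{lem}\label{lem:cum}
Let $\alpha$ be a multiset of $d\geq1$ hyperedges that covers $j$ non-root vertices.
\begin{enumerate}
\item[(i)] If $\mathcal K_\alpha\neq0$, then $\alpha\cup\{\{1,2\}\}$ is connected, and each hyperedge of $\alpha$ has at least two vertices that are roots or belong to another hyperedge.
\item[(ii)] Suppose that a non-root vertex $b$ lies only in two edges $\{a,b\}$ and $\{b,a'\}$. If $a=a'$, then $\mathcal K_\alpha=0$. Otherwise $\mathcal K_\alpha=\mathcal K_{\alpha'}/K$, where $\alpha'$ has $\{a,a'\}$ in place of these two edges.
\item[(iii)] $|\mathcal K_\alpha|\leq2^dd!\,K^{-(j+1)}$.
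\end{enumerate}
\end{lem}

We first bound $w_2$. We have $\tilde\tau\leq\tau e^{4\tau}$ and $8\tau\leq4\lambda^2+4/p$. For $p\geq8$ and $V\geq2$, we also have $e^{4/p}(p+V^6/2)\leq p+V^6$. With \eqref{eq:small}, this yields
\[w_2N\leq\zeta e^{C\lambda^2V^4}\leq\frac{1+\zeta}2,\qquad\text{so that}\qquad\bar w_2:=\frac{w_2}{1-w_2N}\leq\frac{CV^6\lambda^2}{1-\zeta}.\]
Put $\bar w_r=w_r$ for $r\geq4$.

The empty set contributes $1/K^2$ to the sum in Lemma~\ref{lem:corr}. Take $\alpha\neq\emptyset$ with $\mathcal K_\alpha\neq0$, and apply (ii) for as long as possible. This leaves a \emph{core} with hyperedges $A_1,\dots,A_d$ and $j$ non-root vertices. Thus $\alpha$ is an unordered family of $d$ distinct objects, each of which is a large hyperedge or a path joining two core vertices.

A path with $i$ inner vertices can be chosen in at most $n^i$ ways, and by (ii) it carries the factor $w_2^{i+1}K^{-2i}$. Summing over $i$ gives at most $\bar w_2$. The non-root core vertices can be chosen in at most $n^j/j!$ ways. By (iii), the sum over nonempty $\alpha$ is therefore at most
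\begin{equation}\label{eq:core}
\frac1{K^2}\sum_{j=0}^D\frac1{j!}\sum_{d\geq1}\ \sum_{(A_1,\dots,A_d)}4^d\,d!\,N^j\prod_{i=1}^d\bar w_{|A_i|},
\end{equation}
where the inner sum runs over ordered cores on $j+2$ fixed vertices.

We now distribute the factors $d!$ and $N^j$ over the hyperedges. The hyperedges of $\alpha$ are distinct and cover at most $V$ vertices. Hence a core has at most $V^r$ hyperedges of size at most $r$. Listing them by increasing size gives $d!\leq\prod_iV^{|A_i|}$.

Define $\theta\in[N^{1/3},N^{1/2}]$ by $\theta^2=N\max(N^{-1/3},\sqrt{N/p})$. Let each edge give a factor $\theta$ to both of its endpoints. Let each large hyperedge give $N/\theta$ to two vertices supplied by (i), and $N$ to its other vertices. All factors are at least $\theta$, and every non-root vertex collects a product of at least $N$. Indeed, if it lies only in edges, then it lies in at least three of them. If it receives $N/\theta$ from a large hyperedge, then it also lies in another hyperedge. So $N^j$ is at most the product of $\theta^2$ over the edges and of $N^{|A|}/\theta^2$ over the large hyperedges.

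There are at most $V^r/r!$ choices for a hyperedge of size $r$. Hence \eqref{eq:core} is at most $eK^{-2}\sum_{d\geq1}\xi_0^d$, where, by \eqref{eq:small},
\[\xi_0=2V^4\theta^2\bar w_2+\frac{8p}{\theta^2}\sum_{r\geq4}(V^3\tilde\tau N)^r\leq\frac{CV^{10}s}{1-\zeta}\cdot\frac{\theta^2}N+CV^{12}s^2\sqrt{\frac Np}\leq\frac\xi6 .\]
We conclude that $\E[xf]^2\leq(1+\xi)\|f\|^2/K^2$. \qed

\subsection{Proof of Lemma \ref{lem:corr}}\label{prf:corr}
Write $\mu_{k_i,j}=\sqrt\tau\,\sigma_{ij}$. The function $\Phi(\sigma)=\E[f\mid\sigma]$ is a multilinear polynomial in the signs $\sigma_{ij}$. For $\cA\subset[n]\times[p]$, let $\partial_\cA$ be the derivative in the variables indexed by $\cA$. With $\phi$ the standard Gaussian density, put
\[\psi_{ij}=\frac{\phi(Y_{ij}-\sqrt\tau)-\phi(Y_{ij}+\sqrt\tau)}{2\phi(Y_{ij}-\sqrt\tau\sigma_{ij})}.\]
Given $\sigma$, these variables are independent and centered with variance $\tilde\tau$, and $\E[f\prod_{\cA}\psi_{ij}\mid\sigma]=\partial_\cA\Phi(\sigma)$. Bessel's inequality gives
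\begin{equation}\label{eq:bessel}
\sum_\cA\tilde\tau^{-|\cA|}\,\E[(\partial_\cA\Phi)^2]\leq\|f\|^2.
\end{equation}

Let $c_r$ be the $r$-th cumulant of a uniform sign, and let $\mathcal L_A=c_{|A|}\sum_j\partial_{A\times\{j\}}$. By the moment-cumulant formula, every multilinear $\Psi$ satisfies
\begin{equation}\label{eq:mc}
\E[\Psi(\sigma)\mid\mathbf k]=\Big[\exp\Big(\sum_AM_A\mathcal L_A\Big)\Psi\Big](0).
\end{equation}
For $\Psi=\Phi$, view the right-hand side as a function $F$ of free variables $M_A\in\{0,1\}$. By locality, $F$ is a linear combination of the monomials $M^\beta=\prod_{A\in\beta}M_A$ with $\beta$ admissible.

Let $\mathsf d_A$ be the difference between the values at $M_A=1$ and at $M_A=0$. As in \cite{SW22}, we use the identity $\E[xM^\beta]=\sum_{\alpha\subset\beta}\mathcal K_\alpha\E[M^{\beta\setminus\alpha}]$. Together with \eqref{eq:mc}, it gives
\[\E[xf]=\sum_\alpha\mathcal K_\alpha\,\E\Big[\prod_{A\in\alpha}\mathsf d_AF\Big]=\sum_\alpha\mathcal K_\alpha\,\E\Big[\prod_{A\in\alpha}\iota_A\big(e^{\iota_A\mathcal L_A}-1\big)\Phi(\sigma)\Big],\]
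where $\alpha$ is admissible and $\iota_A=1-2M_A$.

Expanding, we get $\E[xf]=\sum_\cA\E[u_\cA\,\partial_\cA\Phi]$ with
\[u_\cA=\sum_\pi\pm\,\mathcal K_{\alpha(\pi)}\prod_{j=1}^p\prod_{A\in\pi_j}c_{|A|}.\]
Here $\pi_j$ is a partition of the $j$-th column $\cA_j$ of $\cA$ into hyperedges, the set $\alpha(\pi)=\bigcup_j\pi_j$ is admissible, and the signs depend on $\mathbf k$. By \eqref{eq:bessel}, it suffices to bound $\sum_\cA\tilde\tau^{|\cA|}u_\cA^2$.

Let $e_r$ be the sum of $\prod|c_{|A|}|$ over the partitions of an $r$-set into hyperedges. Since $\sum|c_r|t^r/r!=-\log\cos t$, we have $\sum e_rt^r/r!=1/\cos t$. As $e_0=e_2=1$ and $1/\cos1<2$, it follows that $|c_r|\leq e_r\leq r!/2$ for $r\geq2$. By the Cauchy--Schwarz inequality,
\[u_\cA^2\leq\sum_\pi\mathcal K^2_{\alpha(\pi)}\prod_j\Big(e_{|\cA_j|}\prod_{A\in\pi_j}|c_{|A|}|\Big).\]

Let $R_1,\dots,R_p$ be independent, equal to $V^4$ with probability $V^{-4}$ and to $0$ otherwise, and let $R=\sum_jR_j$. Suppose that $\pi_j$ has $l$ edges, and large hyperedges of total size $r$. Then $e_{2l+r}\leq V^r\E[R_j^l]$, as one checks separately for $l=0$, $l=1$ and $l\geq2$.

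Each $A\in\alpha$ occurs in a nonempty set of columns. We sum over these sets, ignoring disjointness. If $\alpha$ has $d_2\leq V^2/2$ edges, the coefficient of $\mathcal K_\alpha^2$ in the resulting bound is at most
\[\E\big[(e^{\tilde\tau^2R}-1)^{d_2}\big]\prod_{A\in\alpha\text{ large}}\Big[\big(1+|A|!\,(V\tilde\tau)^{|A|}\big)^p-1\Big].\]
We have $R\leq pV^4$ and $\E R^{d_2}\leq\prod_{i<d_2}(p+iV^4)$, so the expectation is at most $w_2^{d_2}$. By \eqref{eq:small}, $p\,r!(V\tilde\tau)^r\leq p(V^2\tilde\tau)^r\leq1$, so each remaining factor is at most $w_{|A|}$. \qed

\subsection{Proof of Lemma \ref{lem:cum}}\label{prf:cum}
The cumulant $\mathcal K_\alpha$ is a sum over the partitions $\pi$ of the $d+1$ variables. Each term is $(-1)^{|\pi|-1}(|\pi|-1)!$ times the product of the mixed moments of the blocks. The cumulant is unchanged by centering, and it vanishes if the variables split into two independent families.

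(i) Different connected components are independent. If $A$ meets the roots and the other hyperedges in at most one vertex, then $M_A$ is independent of all the other variables.

(ii) Replace $M_{ab}$ and $M_{ba'}$ by their centered versions $\bar M_{ab}$ and $\bar M_{ba'}$, and integrate over $k_b$. A block containing only one of them has zero moment. In a block containing both, their product becomes $\bar M_{aa'}/K$ if $a\neq a'$, and a constant otherwise.

(iii) We may assume that $\alpha\cup\{\{1,2\}\}$ is connected. The moment of a block is $K^{-\mathrm{rk}}$, where $\mathrm{rk}$ is its number of vertices minus its number of components. This quantity is subadditive and equals $j+1$ for the whole family. So each product of moments is at most $K^{-(j+1)}$. Finally, $\sum_\pi(|\pi|-1)!$ counts the ordered partitions whose first block contains $x$, and there are at most $2^dd!$ of these. \qed

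\section{Proof of Theorem \ref{thm:upper}}

Replacing $Y$ by $tY+\sqrt{1-t^2}E'$, with fresh noise $E'$ and $t\in(0,1)$, multiplies $\bar\Delta$ by $t$. Averaging an estimator over $E'$ preserves locality and does not increase its conditional risks. We may therefore assume equality in \eqref{eq:above}.

\paragraph{Parameters.}
Let $p_0=\lceil p(1+\eta/2)/(1+\eta)\rceil$, and define $\ell$ by $\lambda_0:=\tau\sqrt{p_0}=2\ell\sqrt{\log(n)/D}$. Then $\ell^2\to(1+\eta/2)\rho(\kappa)$.

At $\ell^2=\rho(\kappa)$ and $d=\min(\ell,\sqrt{1-\kappa})$, we have $(\ell+d)^2-2d^2=2\kappa-1$. Our $\ell$ is strictly larger, so we can decrease $d$ slightly. This gives constants $d,\gamma>0$ such that $u=\ell+d\leq3$ satisfies, for large $n$,
\begin{equation}\label{eq:ud}
d^2\leq1-\kappa-3\gamma,\qquad u^2-2d^2\geq2\kappa-1+3\gamma .
\end{equation}
Let $R=\lceil10/\eta\rceil$. We take $\epsilon>0$ small in terms of $\kappa$ and $\eta$, and then $\delta\leq\epsilon^2/8$ small enough. Below, $c$ and $C$ depend only on $\kappa$ and $\eta$. Put
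\[w=2u\sqrt{\log(n)/D},\qquad\varsigma=\epsilon\sqrt{D\log n}.\]

\paragraph{The estimator.}
For a set $B$ of points, let
\[Z(B)=\sum_{\{a,b\}\subset B}(W_{ab}-w),\qquad\text{where}\quad W_{ab}=\frac1{\sqrt{p_0}}\sum_{j\leq p_0}Y_{aj}Y_{bj}.\]
For $|T|=D$, let $h(T)$ be the indicator of the event
\begin{equation}\label{eq:h}
|Z(B)|\leq\varsigma\min\big(|B|,\ D-|B|+1\big)\quad\text{for all }B\subset T.
\end{equation}
Let $\mathsf q$ be the probability of this event given that the points of $T$ share one label.

Among the other $p-p_0$ coordinates, choose disjoint blocks $J_{i,o,r}$ of size $p_1=\lfloor(p-p_0)/(2RD)\rfloor$, indexed by $i\in[D]$, $o\in\{1,2\}$ and $r\in[R]$. Also choose disjoint sets $P_1,\dots,P_D\subset\{3,\dots,n\}$ of size $n_1=\lfloor(n-2)/D\rfloor$. Define
\[\varphi_i(a)=\prod_{o=1}^2\prod_{r=1}^R\frac{\sum_{j\in J_{i,o,r}}Y_{oj}Y_{aj}}{p_1\tau},\qquad f=\frac{K^D}{\mathsf q\,n_1^D}\sum_{a\in P_1\times\dots\times P_D}h(\{a_1,\dots,a_D\})\prod_{i=1}^D\varphi_i(a_i).\]
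Then $f\in\mathcal U_D$. Given the labels, the columns of $Y$ are independent, and $\E[\varphi_i(a)\mid\mathbf k]=M_{1a}M_{2a}$. Hence $\E[f\mid k_1,k_2]=x$. The following lemma is proved in Section~\ref{prf:mgf}.

\begin{lem}\label{lem:mgf}
(i) Let $e$ range over the pairs of a set of at most $2D$ points, and let $|\theta_e|\leq10\sqrt{\log n}$. Then
\[\log\E\Big[\exp\Big(\sum_e\theta_eW_e\Big)\ \Big|\ \mathbf k\Big]=\sum_e\big(\lambda_0M_e\theta_e+\theta_e^2/2\big)+O(p^{-1/3}).\]
(ii) For large $n$, we have $\mathsf q\geq n^{-d^2(D-1)-2\delta}$.
\end{lem}

\paragraph{The second moment.}
Let $a$ and $a'$ be independent and uniform on $P_1\times\dots\times P_D$, with underlying sets $T$ and $T'$. Then
\begin{equation}\label{eq:second}
\E[f^2\mid k_1,k_2]=K^{2D}\,\E\Big[\frac{\E[h(T)h(T')\mid\mathbf k]}{\mathsf q^2}\prod_{i=1}^D\E[\varphi_i(a_i)\varphi_i(a_i')\mid\mathbf k]\ \Big|\ k_1,k_2\Big],
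\end{equation}
where $a$ and $a'$ are held fixed in the inner expectations. Call a position $i$
\begin{itemize}
\item \emph{shared} if $a_i=a_i'$,
\item \emph{regular} if $a_i\neq a_i'$ and the four points $1,2,a_i,a_i'$ have the same label,
\item \emph{broken} otherwise.
\end{itemize}
If $a_i\neq a_i'$, a block $J_{i,o,r}$ contributes to $\E[\varphi_i(a_i)\varphi_i(a_i')\mid\mathbf k]$ the factor
\[\Big(1-\frac1{p_1}\Big)M_{oa_i}M_{oa_i'}+\frac{1+\tau}{p_1\tau}M_{a_ia_i'}\ \in\ \big[0,\ M_{oa_i}M_{oa_i'}+p^{-1/3}\big].\]
If $a_i=a_i'$, it contributes at most $1+(1+\tau)^2/(p_1\tau^2)\leq CD^2$. So the $i$-th factor in \eqref{eq:second} is at most $(1+p^{-1/3})^{2R}$ at a regular position, $(CD^2)^{2R}$ at a shared one, and $(2p^{-1/3})^R\leq n^{-3}$ at a broken one.

Suppose first that all positions are regular. This requires $x=1$ and has probability at most $K^{-2D}$. Given the common center, $h(T)$ and $h(T')$ are independent. Their conditional means do not depend on the center, because $h$ is invariant under sign changes of columns. So this case contributes at most $(1+p^{-1/3})^{2RD}$ to \eqref{eq:second}.

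Now fix a set of $s$ shared positions and a set of $t$ broken positions, with $s+t\geq1$. Fix also the number $v\leq s$ of distinct labels other than $k_1$ that the shared points carry. Exactly $s-v$ shared points repeat either $k_1$ or the label of an earlier shared point. So this configuration has probability at most
\begin{equation}\label{eq:config}
K^{-2(D-s-t)}\,n_1^{-s}\,(2D)^s\,K^{-(s-v)}.
\end{equation}

We bound $\E[h(T)h(T')\mid\mathbf k]$ by Chernoff's method. Let $e$ range over the pairs contained in $T$ or in $T'$, and take $\theta_e=w-\lambda_0M_e$. Put $S=T\cap T'$, and write $T_k$, $T_k'$, $S_k$ for the parts with label $k$. Then
\[\sum_e\theta_e(W_e-w)=w\big[Z(T)+Z(T')-Z(S)\big]-\lambda_0\sum_k\big[Z(T_k)+Z(T_k')-Z(S_k)\big].\]
Each of $T$ and $T'$ has at most $s+t$ points whose label is not $k_1$. If $h(T)h(T')=1$, then by \eqref{eq:h} the last display is at most $10w\varsigma(s+t)\leq60\epsilon(s+t)\log n$ in absolute value. Lemma~\ref{lem:mgf}(i) gives
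\[\E[h(T)h(T')\mid\mathbf k]\leq2\,n^{60\epsilon(s+t)}\exp\Big(-\frac12\sum_e\theta_e^2\Big).\]

There are $2\binom D2-\binom s2$ pairs $e$. If $T$ carries $v'$ labels, then at least $\binom D2-\binom{D-v'+1}2\geq(v'-1)D/2$ of its pairs join different labels. Hence
\[\frac1{2\log n}\sum_e\theta_e^2\geq d^2\big(2(D-1)-s\big)+(u^2-d^2)(v'-1).\]
If some position is regular, then $v'-1\geq v$. Otherwise $v'\geq v$ and $s+t=D\geq1/\delta$. In both cases $v'-1\geq v-\delta(s+t)$. With Lemma~\ref{lem:mgf}(ii), we get
\[\mathsf q^{-2}\,\E[h(T)h(T')\mid\mathbf k]\leq n^{C\epsilon(s+t)}\,n^{d^2s-(u^2-d^2)v}.\]

Together with \eqref{eq:config}, this shows that the configuration contributes to \eqref{eq:second} at most
\[n^{C\epsilon(s+t)}\,\big(K^2n^{-3}\big)^t\,n^{-(s-v)(1-\kappa-d^2)}\,n^{-v(u^2-2d^2-2\kappa+1)}\leq n^{-2\gamma(s+t)}.\]
The last step uses \eqref{eq:ud} and holds once $C\epsilon\leq\gamma$. There are at most $(4D)^i$ configurations with $s+t=i$, and $4D\leq n^\gamma$. When $x=0$, no position is regular, so $i=D$. Since $\E[f\mid x]=x$, we conclude that
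\[\E[(f-1)^2\mid x=1]\leq(1+p^{-1/3})^{2RD}-1+2n^{-\gamma}\leq n^{-\delta},\qquad\E[f^2\mid x=0]\leq n^{-\gamma D}\leq n^{-3}\]
for small enough $\delta$. \qed

\subsection{Proof of Lemma \ref{lem:mgf}}\label{prf:mgf}
(i) Given $\mathbf k$, the variable $\sum_e\theta_eW_e$ is a sum of $p_0$ independent copies of
\[X=p_0^{-1/2}\sum_{e=\{a,b\}}\theta_eY_{a1}Y_{b1}.\]
The products $Y_{a1}Y_{b1}$ have means $\tau M_{ab}$, and their covariance matrix differs from the identity by $O(\tau)$ in each entry. Moreover $|X|\leq CD\sqrt{\log(n)/p}\,\sum_aY_{a1}^2$. For small $\delta$ it follows that
\[p_0\E X=\lambda_0\sum_eM_e\theta_e,\qquad p_0\mathrm{Var}X=\sum_e\theta_e^2+O(p^{-1/3}),\qquad p_0\E\big[|X|^3e^{|X|}\big]\leq\frac{CD^6\log^{3/2}n}{\sqrt p}\leq p^{-1/3}.\]
The third derivative of $t\mapsto p_0\log\E e^{tX}$ is therefore $O(p^{-1/3})$ on $[0,1]$, and Taylor's formula gives (i).

(ii) Suppose that $T$ has a single label. Let $z=w-\lambda_0$, so that $z^2\binom D2/2=d^2(D-1)\log n$. Let $\tilde\P$ be the law with density proportional to $e^{zZ(T)}$. The columns remain i.i.d.\ under $\tilde\P$. By the same Taylor expansion, $Z(T)$ has mean $o(1)$ and variance $\binom D2+o(1)$ under $\tilde\P$, and the Berry--Esseen error is $O(p^{-1/3})=o(1/D)$. Thus $\tilde\P(|Z(T)|\leq1)\geq c/D$.

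Consider any family of at most $iD$ pairs of $T$, with $i\geq1$. Apply (i) with $\theta_e=z\pm\varsigma/D$ on this family and $\theta_e=z$ on the other pairs of $T$. This shows that the sum of $W_e-w$ over the family exceeds $\varsigma i$ in absolute value with $\tilde\P$-probability at most $3n^{-\epsilon^2i/2}$.

We apply this bound to $Z(B)$ with $i=|B|$, and to $Z(T)-Z(B)$ with $i=D-|B|$. The total failure probability is at most $6\sum_{i\geq1}D^in^{-\epsilon^2i/2}=o(1/D)$. Hence, with $\tilde\P$-probability at least $c/(2D)$, both \eqref{eq:h} and $|Z(T)|\leq1$ hold. On this event,
\[\frac{d\P}{d\tilde\P}=\exp\Big(-zZ(T)-\frac{z^2}2\binom D2+o(1)\Big)\geq n^{-d^2(D-1)-o(1)}.\]
Since $D\leq n^\delta$, the claim follows. \qed

\end{document}
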